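# Heavy-Tailed Limit Shapes of the Sample Minkowski Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centered sample in $\mathbb R^d$ is the set of facet vectors of a polytope, which has a deterministic limit when the underlying distribution has a mean. We consider absolutely continuous distributions that vary regularly with index $\alpha\in(0,1)$ and whose spectral density is bounded away from zero and infinity. The rescaled polytope then converges in law to a random convex body with infinitely many facets, whose boundary undergoes phase transitions in $\alpha$. Almost surely, the largest number of facets with a common point is exactly $\lceil (d-1)/(1+\alpha)\rceil$. This number is attained on every facet, and no normal cone has larger dimension. For spherically symmetric densities, these bodies and the ball are the only possible full-dimensional limit shapes.

## 1. Introduction

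The limit theory for Minkowski sums of random convex bodies includes a strong law with a deterministic limit [3] and, in the absence of a mean, a theory of random stable limits [8], [10]. The boundary geometry of the latter is still under study [12]. Bonetti and Vitale [5] considered a different scheme, in which centered observations serve as the facet vectors of the *sample Minkowski polytope*, and proved the strong law for it. In the plane this is essentially the convex rearrangement of Davydov and Vershik [9], who also treated stable limits. Later work in higher dimensions [1], [6] gives stability estimates and rates in metrics that do not detect whether two facets touch.

In this paper we ask what the polytope looks like when there is no mean. For regularly varying tails of index $\alpha\in(0,1)$ that are not asymptotically confined to a hyperplane, it has a random limit shape (Theorem 3). Every random full-dimensional limit shape without a fixed facet direction arises in this way (Theorem 4).

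The main result, Theorem 5, assumes that the limiting direction of a large observation has a density bounded away from zero and infinity. Put
$$\kappa=\left\lceil \frac{d-1}{1+\alpha}\right\rceil . \tag{1}$$
Then, almost surely, each facet of the limit belongs to families of $\kappa$ facets that meet as they would in a simple polytope, while no boundary point has $\kappa+1$ independent normals. Under a power-law bound on the density, the same number governs the facets of the largest observations in the finite polytope (Theorem 6).

For Minkowski sums, the support function of the limit is an explicit series. Here it is known only as the solution of a Monge–Ampère equation whose right side is a dense set of random point masses. When the right side is bounded below, the results of Alexandrov [2] and Caffarelli [7] say that a solution in $d-1$ variables can be affine only on sets of dimension less than $(d-1)/2$. This is the threshold that (1) would give at $\alpha=1$. Mooney [14] and Mooney and Rakshit [15] produced polyhedral singularities below that threshold by adding finitely many suitably chosen masses to Lebesgue measure. We can choose neither the masses nor the boundary values. We show instead that a singularity of one dimension controls the nearby geometry well enough to force one of the next, until (1) is reached.

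## 2. Background and Preliminaries

Throughout, $d\ge2$ and $m=d-1$. In $\mathbb R^m$, $|A|$ is the volume of $A$ and $A^r$ is its closed $r$-neighborhood. Support functions are written $h_A$. Convex bodies have interior points and are centered at their Steiner points. The *facet vector* of a facet is its area times its outer unit normal. Constants $C,c$ may change from line to line.

We use Minkowski's theorem in the following form [17, Chapter 8].

**Theorem 1.** *A finite Borel measure on $S^{d-1}$ that has centroid zero and is not concentrated on a great subsphere is the surface area measure of a unique centered convex body. Within this class, weak convergence of the measures is equivalent to Hausdorff convergence of the bodies.*

Let $X,X_1,X_2,\dots$ be iid with absolutely continuous law $\mu$, and let $\overline X_n$ be the sample mean. For $n>d$, the polytope $P_n$ of [5] has facet vectors $(X_i-\overline X_n)/n$. We write $X_{(1)},\dots,X_{(n)}$ for the sample in order of decreasing norm.

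Local questions are treated in *charts*. For $v\in S^{d-1}$, identify $v^\perp$ with $\mathbb R^m$ and let $x\in v^\perp$ represent the direction of $x+v$. A convex body $K$ gives the Lipschitz convex function $u(x)=h_K(x+v)$. Its subdifferential $\partial u(x)$ is the projection onto $v^\perp$ of the corresponding face of $K$. If $\varphi$ is the surface area measure of $K$, the Monge–Ampère measure $Mu(A)=|\partial u(A)|$ is therefore the image in the chart of $\langle w,v\rangle\varphi(dw)$. In particular, a facet vector $Y$ with $\langle Y,v\rangle>0$ gives an atom of mass $\langle Y,v\rangle$.

The second tool is Alexandrov's estimate [11, Theorem 1.4.2], put in affine-invariant form by John's theorem.

**Theorem 2.** *If $f$ is convex on $\mathbb R^m$ and vanishes on the boundary of a bounded open convex set $D$, then $\sup_D|f|^m\le C_m|D|\,Mf(D)$.*

Facets of $K$ *meet simply* if their normals are linearly independent and, near some common point, $K$ coincides with the intersection of their supporting half-spaces. A single facet qualifies. If $j$ facets meet simply, their intersection has dimension $d-j$.

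A simplex $\Sigma\subset\mathbb R^m$ is a *crease* of $u$ if, for some affine $l$ and some $c>0$,
$$u=l\ \text{ on }\Sigma,\qquad u\ge l+c\operatorname{dist}(\cdot,\Sigma)\ \text{ on }\mathbb R^m. \tag{2}$$
In terms of the Legendre transform, (2) says that $u^*(\nabla l+p)=h_\Sigma(p)-l(0)$ for $\|p\|\le c$. The graph of $-u^*$ is the upper boundary of $K$ in direction $v$. Hence facets whose normals lie in a chart meet simply if and only if those normals are the vertices of a crease.

## 3. Stable Limit Theorem

The law $\mu$ is *regularly varying*, with index $\alpha$ and spectral probability measure $\sigma$, if there are $c_n\to\infty$ such that, for every $s>0$,
$$nP\bigl(\|X\|>sc_n,\ X/\|X\|\in\cdot\,\bigr)\to s^{-\alpha}\sigma\quad\text{weakly.} \tag{3}$$
Suppose that $0<\alpha<1$ and that $\sigma$ is not concentrated on a great subsphere. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process and, independently, let $U_1,U_2,\dots$ be iid with law $\sigma$. Put
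$$Y_i=\Gamma_i^{-1/\alpha}U_i\quad(i\ge1),\qquad Y_0=-\sum_{i\ge1}Y_i .$$
The series converges absolutely. Let $K_{\alpha,\sigma}$ be the convex body with surface area measure $\sum_{i\ge0}\|Y_i\|\,\delta_{Y_i/\|Y_i\|}$.

**Theorem 3.** *Under these assumptions, $Q_n=(n/c_n)^{1/m}P_n$ converges in distribution to $K_{\alpha,\sigma}$. Samples of all sizes can be coupled so that, almost surely,*
$$Q_n\to K_{\alpha,\sigma},\qquad -n\overline X_n/c_n\to Y_0,\qquad (X_{(i)}-\overline X_n)/c_n\to Y_i\quad(i\ge1).$$

*Proof.* Any fixed number of initial terms of $\xi_n=(X_{(1)},\dots,X_{(n)},0,\dots)/c_n$ converge jointly in law to those of $(Y_1,Y_2,\dots)$ [13], [16]. By Karamata's theorem,
$$\frac n{c_n}E\|X\|1\{\|X\|\le\varepsilon c_n\}\to\frac{\alpha\,\varepsilon^{1-\alpha}}{1-\alpha}.$$
The convergence in law therefore holds in $\ell^1(\mathbb R^d)$, and Skorokhod's theorem makes it almost sure.

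Let $g$ be positively homogeneous of degree one with Lipschitz constant $L$. Such functions are dense in $C(S^{d-1})$. Since $|g(x+y)-g(x)-g(y)|\le2L\min(\|x\|,\|y\|)$,
$$\Bigl|\sum_{i=1}^n g(X_i-\overline X_n)-\sum_{i=1}^n g(X_i)-g(-n\overline X_n)\Bigr|\le2L\sum_{i=1}^n\min(\|X_i\|,\|\overline X_n\|). \tag{4}$$
The last sum, divided by $c_n$, is at most $J\|\overline X_n\|/c_n+\sum_{i>J}\|\xi_{n,i}\|$ for every $J$, so it tends to zero. Thus the integral of $g$ against the surface area measure of $Q_n$ tends to $\sum_{i\ge0}g(Y_i)$. Now apply Theorem 1. □

The facet with vector $Y_0$ comes from the centering, which turns most of the sample toward one direction. We next show that regular variation is essentially forced.

**Theorem 4.** *Let $\mu$ be absolutely continuous. Suppose that $P_n$, scaled to unit surface area, converges in distribution to a random convex body $Q$ that is not almost surely constant. Suppose also that no fixed direction is a facet normal of $Q$ with positive probability. Then (3) holds with $0<\alpha<1$, and $Q$ is distributed as $K_{\alpha,\sigma}$ scaled to unit surface area.*

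*Proof.* By the strong law of [5], $E\|X\|=\infty$, so $S_n=\sum_{i\le n}\|X_i\|$ satisfies $S_n/n\to\infty$. For any $T$, the last sum in (4) is at most $nT+(S_n/n)\#\{i\le n:\|X_i\|>T\}$. It is therefore $o(S_n)$.

Define $b_n$ by $nE\min(1,\|X\|/b_n)=1$. In polar coordinates, the measures $n\min(1,\|y\|)P(X/b_n\in dy)$ are probability measures on the compact space $[0,\infty]\times S^{d-1}$. Take any subsequence along which they converge. Write $\tau$ for the part of the limit at radius $0$, and $\min(1,\|y\|)\Lambda(dy)$ for its part at positive finite radii.

Suppose that the limit has mass at infinity, or that $\tau=0$ and $\Lambda$ is finite. Then, with probability bounded away from zero, one observation carries a fraction of $S_n$ tending to one. By (4), the surface area measure of $Q$ would sit on two antipodal points with positive probability, which is impossible.

The points $X_i/b_n$ converge, away from the origin, to a Poisson process $(y_i)$ of intensity $\Lambda$. The terms with norm at most $\varepsilon$ contribute variance $O(\varepsilon)$ to $\sum g(X_i/b_n)$. So, by (4), the surface area measure of $Q$ is, in law, proportional to $\tau+\sum\|y_i\|\delta_{y_i/\|y_i\|}$ plus at most one atom that makes the centroid zero.

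By hypothesis $\tau$ has no atoms and $\Lambda$ charges no ray, so all these atoms have distinct directions. If $\Lambda=0$, then $Q$ is constant. If $\Lambda$ is finite and nonzero, its mass is within one of the mean number of facets of $Q$. Samples of size $Nn$ would give the same conclusion for $N\Lambda$, which fails for large $N$. Hence $\Lambda$ is infinite. Along every such subsequence, then, the $i$th largest observation corresponds to the facet of $Q$ of rank $i$ or $i+1$.

Let $P(\|X\|>q(s))=s$ and $G(t)=\log q(e^{-t})$. Then $\log\|X_{(i)}\|=G(\log(n/i)+e_{n,i})$, where $e_{n,i}\to0$ in probability as $i\to\infty$, uniformly in $n\ge i$. Fix $h>2\delta>0$, take $N$ large, and put $t_n=\log(n/N)$. Let $z$ be a median of the logarithm of the ratio of the facet areas of $Q$ of ranks $N$ and $\lfloor e^hN\rfloor$. Since $z$ does not depend on the subsequence,
$$\limsup_n\,[G(t_n-\delta)-G(t_n-h+\delta)]\le z\le\liminf_n\,[G(t_n+\delta)-G(t_n-h-\delta)].$$
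As $G$ is monotone and $t_{n+1}-t_n\to0$, it follows that for $0<h_1<h_2$,
$$\limsup_{t\to\infty}\,[G(t+h_1)-G(t)]\le\liminf_{t\to\infty}\,[G(t+h_2)-G(t)],$$
and the left side is finite. Thus $G(t+h)-G(t)$ has a finite limit for all but countably many $h>0$. This makes $q$ regularly varying [4, Theorem 1.4.1]. Since the mean is infinite, the tail of $\|X\|$ has an index $\alpha\in(0,1]$. If $\alpha=1$, Karamata's theorem gives $\Lambda=0$, so $\alpha<1$.

Finally, let $\pi_s$ be the law of $X/\|X\|$ given $q(2s)<\|X\|\le q(s)$, and let $f\in C(S^{d-1})$. For large $N$, uniformly in $n\ge2N$, the average of $f$ over the directions of $X_{(N+1)},\dots,X_{(2N)}$ is within $\delta$ of $\int f\,d\pi_{N/n}$ with probability at least $0.9$. So this integral is eventually within $3\delta$ of a median of the corresponding average for $Q$. Hence $\pi_s$ converges to some $\sigma$ as $s\to0$. Summing over dyadic ranges of $s$ gives (3), and the proof of Theorem 3 identifies $Q$. □

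If $\mu$ is spherically symmetric, the law of $Q$ is rotation invariant, and the condition on fixed directions is automatic. Any full-dimensional limit shape is then a ball or $K_{\alpha,\sigma}$ with $\sigma$ uniform.

## 4. Phase Transitions

We come to the main result.

**Theorem 5.** *Let $0<\alpha<1$, let $\sigma$ have a density bounded away from zero and infinity, and define $\kappa$ by (1). With probability one, $K=K_{\alpha,\sigma}$ has the following properties.*

(i) *Every normal cone of $K$ has dimension at most $\kappa$, and no $\kappa+1$ facets have a common point.*

(ii) *If $k$ facets meet simply, where $1\le k<\kappa$, then they extend in infinitely many ways to $k+1$ facets that meet simply.*

*In particular, every facet is one of $\kappa$ facets that meet simply, in a face of dimension $d-\kappa$.*

For a $k$-simplex $\Sigma$ with vertex set $V$, and a measure $\nu$, put
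$$W_\nu(\Sigma,r)=\sum_{j\ge0}\bigl[2^{jk}\,\nu(\Sigma^{2^{-j}r}\setminus V)\bigr]^{1/m}.$$
For a $(k-1)$-simplex $\Sigma$, let $A_\varepsilon$ consist of the points whose distance from $\Sigma$ lies in $[\varepsilon,2\varepsilon]$ and whose orthogonal projection onto $\operatorname{aff}\Sigma$ has all barycentric coordinates at least $1/(2k)$. Call $\Sigma$ *receptive* for $\nu$ if, for all $R,\eta>0$, there are arbitrarily small dyadic $\varepsilon$ and atoms $x\in A_\varepsilon$ of $\nu$ with
$$W_\nu\bigl(\operatorname{conv}(\Sigma\cup\{x\}),R\varepsilon\bigr)\le\eta\,\nu(\{x\})^{1/m}. \tag{5}$$
This property is unaffected by adding or removing finitely many atoms that lie off $\Sigma$ or at its vertices.

*Proof of Theorem 5.* Given $(Y_i)_{i>J}$, the vector $(Y_1,\dots,Y_J)$ has a density. So does its invertible affine image $(Y_0,\dots,Y_{J-1})$. In particular, any $d$ facet normals are almost surely linearly independent.

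It suffices to use the charts of a countable dense set of directions. Fix one. The positions and masses $(x,a)$ of the atoms coming from $Y_1,Y_2,\dots$ form a Poisson process with intensity
$$\rho(x)\,dx\cdot\alpha a^{-1-\alpha}\,da, \tag{6}$$
where $\rho$ is bounded away from zero and infinity on bounded sets. Let $\nu=\sum a\,\delta_x$. Then $Mu$ is $\nu$ plus at most one atom.

(i) Put $k=\kappa$, so that $k\le m$ and $k\alpha\ge m-k$. A normal cone of dimension greater than $k$ would make $u$ affine on a $k$-dimensional disc in some chart. By Lemma 1 below, it is enough to show that, almost surely,
$$\limsup_{r\to0}r^{-k}\nu(D^r)>0\quad\text{for every $k$-dimensional disc }D. \tag{7}$$
For $k=m$ this holds because the atoms are dense.

Let $k<m$, and consider the discs of a fixed rational radius $\delta$ with centers within $1/\delta$ of the origin. In the Hausdorff metric they have a $2^{-2J}$-net with at most $2^{CJ}$ members. For a member $D$, the shells $D^{2^{-j}}\setminus D^{2^{-j-1}}$, $J\le j<2J$, are disjoint and have volume at least $c2^{-j(m-k)}$. By (6), the mean number of atoms of mass at least $\eta2^{-jk}$ in the $j$th shell is at least
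$$c\,\eta^{-\alpha}2^{j(k\alpha-m+k)}\ge c\,\eta^{-\alpha}.$$
So the probability that some member of the net has no such atom in any of its $J$ shells is at most $2^{CJ}\exp(-c\eta^{-\alpha}J)$. For small $\eta$ this is summable in $J$.

By the Borel–Cantelli lemma, for all large $J$ every disc $D$ of the family satisfies $\nu(D^{2^{1-j}})\ge\eta2^{-jk}$ for some $j\in[J,2J)$. This proves (7). The statement about facets follows because $\kappa+1\le d$.

(ii) Now $k(1+\alpha)<m$. Fix a set $I\subset\{0,\dots,J-1\}$ of $k$ indices, and let $\nu_J$ be the part of $\nu$ coming from indices greater than $J$. By Lemma 4 below, each fixed $(k-1)$-simplex is almost surely receptive for $\nu$, hence for $\nu_J$.

The vectors $(Y_i)_{i\in I}$ have a conditional density given $(Y_i)_{i>J}$. By Fubini's theorem, when their directions lie in the chart, the simplex they span is almost surely receptive for $\nu_J$. It contains no atoms other than its vertices, by linear independence, so it is receptive for $Mu$. If these facets meet simply, the simplex is a crease, and Lemma 3 supplies the extensions. There are only countably many sets $I$. □

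The first lemma is the volume count behind [2] and [7], stated for an arbitrary measure.

**Lemma 1.** *Let $u$ be convex and Lipschitz on $\mathbb R^m$, and affine on a $k$-dimensional disc of radius $2\delta$, where $k\ge1$. Then the concentric disc $D$ of radius $\delta$ satisfies $Mu(D^r)=o(r^k)$.*

*Proof.* Use coordinates $(y,z)\in\mathbb R^k\times\mathbb R^{m-k}$. Subtract a supporting affine function so that $u\ge0$ and $u(y,0)=0$ for $\|y\|\le2\delta$. Let $(y,z)\in D^r$, with $r\le\delta/2$, and let $(q,p)\in\partial u(y,z)$. Testing the subgradient inequality on the larger disc gives
$$\tfrac{\delta}{2}\|q\|\le\langle p,z\rangle-u(y,z).$$
Take any sequence of such points with $r_n\to0$, and pass to a subsequence with $y_n\to y$ and $p_n\to p$. Then $q_n\to0$ and $(0,p)\in\partial u(y,0)$, so $u(y_n,z_n)\ge\langle p,z_n\rangle$. Hence $\frac\delta2\|q_n\|\le\langle p_n-p,z_n\rangle=o(r_n)$. Thus $\|q\|=o(r)$ uniformly on $\partial u(D^r)$, while $p$ stays bounded. □

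The next lemma goes the other way: little mass near a simplex forces a crease. Its constant does not depend on the shape of $\Omega$, which is essential because we will not know that shape.

**Lemma 2.** *Let $f$ be convex on $\mathbb R^m$ and vanish at the vertices of a $k$-simplex $\Sigma$, where $k<m$. Let $\Omega$ be open and convex, with $\Sigma\subset\Omega\subset\Sigma^r$ and $f\ge t>0$ on $\partial\Omega$. If*
$$W_{Mf}(\Sigma,r)\le \frac{t}{8\,(C_m|\Omega|)^{1/m}}, \tag{8}$$
*then $\Sigma$ is a crease of $f$.*

*Proof.* Define the convex function
$$\gamma(x)=\max\Bigl(0,\ \max_{\|w\|=1}\frac{\langle x,w\rangle-h_\Sigma(w)}{h_\Omega(w)-h_\Sigma(w)}\Bigr).$$
It vanishes on $\Sigma$, and $\gamma\ge\operatorname{dist}(\cdot,\Sigma)/r$. The set $\Omega_j=\{\gamma<2^{-j}\}$ equals $(1-2^{-j})\Sigma+2^{-j}\Omega$ and lies in $\Sigma^{2^{-j}r}$. Expand its volume in mixed volumes. Those with more than $k$ copies of $\Sigma$ vanish, and the others are at most $|\Omega|$. Hence
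$$|\Omega_j|\le2^m\,2^{-j(m-k)}|\Omega|.$$
With $V$ the vertex set of $\Sigma$, put
$$\delta_j=\bigl[C_m|\Omega_j|\,Mf(\Omega_j\setminus V)\bigr]^{1/m},\qquad t_0=t,\qquad t_{j+1}=t_j-2^{j+1}\delta_j.$$
By (8), $\sum2^{j+1}\delta_j\le t/2$, so every $t_j\ge t/2$.

We show by induction that $f\ge t_j\gamma$ on $\partial\Omega_j$. For $j=0$ this is the hypothesis. Assume it for $j$, and let $x\in\Omega_j$ satisfy $f(x)<t_j\gamma(x)$. Choose an affine $\lambda\le t_j\gamma$ with equality at $x$. Then $f\ge\lambda$ on $\partial\Omega_j\cup V$. So the open convex set $\Omega_j\cap\{f<\lambda\}$ misses $V$, and $f-\lambda$ vanishes on its boundary. Theorem 2 gives $\lambda(x)-f(x)\le\delta_j$.

Thus $f\ge t_j\gamma-\delta_j$ throughout $\Omega_j$. It follows that $f\ge t_{j+1}\gamma$ on $\Omega_j\setminus\Omega_{j+1}$, which includes $\partial\Omega_{j+1}$. This completes the induction.

We now have $f\ge t\gamma/2$ on $\Omega\setminus\Sigma$, and by continuity on $\Omega$. Convexity gives $f\le0$ on $\Sigma$, so $f=0$ there. The bound $f\ge t\operatorname{dist}(\cdot,\Sigma)/(2r)$ extends to any point outside $\Omega$ by convexity along the segment to its nearest point in $\Sigma$. □

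We can now use one crease to construct the set $\Omega$ for the next.

**Lemma 3.** *Let $u$ be convex and Lipschitz on $\mathbb R^m$, and let $1\le k<m$. Suppose that the $(k-1)$-simplex $\Sigma$ is a crease of $u$ and is receptive for $Mu$. Then $\operatorname{conv}(\Sigma\cup\{x\})$ is a $k$-dimensional crease for infinitely many atoms $x$ of $Mu$.*

*Proof.* Subtract an affine function so that $u=0$ on $\Sigma$ and $u\ge c_0\operatorname{dist}(\cdot,\Sigma)$. Let $L$ be the Lipschitz constant of $u$. Take an atom $x\in A_\varepsilon$ of mass $a$, and put $\Sigma'=\operatorname{conv}(\Sigma\cup\{x\})$.

The convex set $F=\partial u(x)$ has volume $a$. Let $p$ be the center of its John ellipsoid, and put $h=h_{F-p}$ and $l(y)=u(x)+\langle p,y-x\rangle$. Then
$$u(y)-l(y)\ge h(y-x),\qquad |\{h<1\}|\le C/a, \tag{9}$$
with $C$ depending only on $m$. The second bound follows by taking the polar of the ellipsoid.

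Let $\pi$ be the orthogonal projection onto $\operatorname{aff}\Sigma$, and put $\lambda=-l\circ\pi$ and $\tau=\lambda(x)$. On $\Sigma$ we have $\lambda=u-l>0$. Therefore
$$0<\tau=\langle p,x-\pi x\rangle-u(x)\le2L\varepsilon.$$
By the condition on barycentric coordinates, the values of $\lambda$ at the vertices of $\Sigma$ lie in $(0,2k\tau]$. Consequently $|\lambda|\le B\tau(1+\operatorname{dist}(\cdot,\Sigma))$, where $B$ depends only on $\Sigma$.

Put $s=\tau/u(x)$. Since $c_0\varepsilon\le u(x)\le2L\varepsilon$, we have $\tau/(2L\varepsilon)\le s\le2L/c_0$. The convex function
$$g=(u-l)+su-\lambda$$
vanishes on $\Sigma$ and at $x$. For $\varepsilon\le c_0/(4LB)$, the preceding bounds give
$$g(y)\ge h(y-x)+\frac{c_0\tau}{4L\varepsilon}\operatorname{dist}(y,\Sigma)-B\tau.$$
So $\Omega=\{g<\tau\}$ contains $\Sigma'$ and lies in $\Sigma^{R\varepsilon}$, where $R=4L(B+1)/c_0$. By (9), $|\Omega|\le C(B+1)^m\tau^m/a$.

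Apply Lemma 2 to $\Sigma'$ and $f=g/(1+s)$, which differs from $u$ by an affine function, with $r=R\varepsilon$ and $t=\tau/(1+s)$. The right side of (8) is at least $\eta a^{1/m}$, where $\eta>0$, like $R$, depends on neither $x$ nor $\varepsilon$. Thus $\Sigma'$ is a crease whenever $\varepsilon$ is small and (5) holds. □

It remains to find the atoms. When $k(1+\alpha)<m$, fix $\beta$ with
$$k<\beta<(m-k)/\alpha. \tag{10}$$

**Lemma 4.** *Let $k\ge1$ and $k(1+\alpha)<m$. Each fixed $(k-1)$-simplex $\Sigma$ is almost surely receptive for the measure $\nu$ defined by (6).*

*Proof.* Fix rational $R,\eta>0$ and put $b=m-k+1$. Constants may depend on $\Sigma,R,\eta$, but not on $\varepsilon\le1$. For $D$ in a fixed bounded set, (6) gives
$$P(\nu(D)>s)\le C|D|\int_0^\infty\min(1,a/s)\,a^{-1-\alpha}\,da\le C|D|\,s^{-\alpha}.$$
For fixed $x\in A_\varepsilon$, let $D_j$ be the $2^{-j}R\varepsilon$-neighborhood of $\operatorname{conv}(\Sigma\cup\{x\})$. Then $|D_j|\le C\varepsilon^b2^{-j(m-k)}$. By (10) and a union bound, there is a constant $T$ such that, with probability at least $1/2$,
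$$\nu(D_j)\le T\varepsilon^{b/\alpha}2^{-j\beta}\quad\text{for all }j\ge0.$$
Since $\beta>k$, these bounds make the sum defining $W_\nu$ at most $\eta(T'\varepsilon^{b/\alpha})^{1/m}$ for a suitable constant $T'$.

The volume of $A_\varepsilon$ is a constant times $\varepsilon^b$. So the number of atoms in $A_\varepsilon$ with mass at least $T'\varepsilon^{b/\alpha}$ is Poisson, with mean between two positive constants. Condition on there being exactly one, and on its position $x$. The other atoms form a restriction of the Poisson process (6), so the preceding estimate applies to them. Therefore (5) holds for some atom in $A_\varepsilon$ with probability bounded away from zero.

By Fatou's lemma, with positive probability this happens for infinitely many dyadic $\varepsilon$. There are almost surely no atoms on $\Sigma$, so this is a tail event for the independent restrictions of the process to the shells $\Sigma^{2^{-j}}\setminus\Sigma^{2^{-j-1}}$. By Kolmogorov's zero–one law it has probability one. □

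**Example.** Let $\mu$ be the multivariate Student distribution with $\alpha$ degrees of freedom, whose density is proportional to $(\alpha+\|x\|^2)^{-(d+\alpha)/2}$. For $\alpha>1$ the limit is a ball [5]. For $\alpha<1$, Theorem 5 gives the following.

- For $d=2$, the limit has no corners.
- For $d=3$, every facet shares an edge with infinitely many others, yet no three facets meet.
- For $d=4$, some three facets meet if and only if $\alpha<1/2$.
- For $d=6$, the maximum is five for $\alpha<1/4$, four for $1/4\le\alpha<2/3$, and three for $2/3\le\alpha<1$.

In general there are $\lfloor(d-2)/2\rfloor$ transitions in $(0,1)$.

## 5. Finite Samples

At least $d$ facets meet at each vertex of $P_n$, whatever the value of $\alpha$. The transitions are nevertheless visible among the facets of the outliers.

**Theorem 6.** *Suppose that (3) holds with $\alpha,\sigma$ as in Theorem 5 and $c_n=cn^{1/\alpha}$, and that $\mu$ has density at most $C\|x\|^{-d-\alpha}$. Among the facets of $P_n$ belonging to $X_{(1)},\dots,X_{(J)}$, let $N_{n,J}$ be the largest number with a common point. Then*
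$$\lim_{J\to\infty}\ \liminf_{n\to\infty}P(N_{n,J}=\kappa)=1.$$

*Proof.* Use the coupling of Theorem 3. If $N_{n,J}>\kappa$ for infinitely many $n$, a limit of common points would lie on $\kappa+1$ facets of $K$. By Theorem 5(i), this has probability zero.

For the lower bound we may assume that $k=\kappa-1\ge1$. By Theorem 5(ii), almost surely some $\kappa$ facets of $K$ with positive indices meet simply. Fix a chart and a set $I$ of $\kappa$ positive indices. Let $\mathcal E$ be the event that their normals are the vertices of a crease $\Sigma$ of $u$ in this chart. Let $u_n$ and $\Sigma_n$ be the corresponding function and simplex for $Q_n$. It suffices to prove that
$$P(\mathcal E\cap\{\Sigma_n\text{ is not a crease of }u_n\})\to0. \tag{11}$$

Work on $\mathcal E$, with constants that may be random but do not depend on $n$ or $r$. With $l$ as in (2), choose affine functions $l_n\to l$ that agree with $u_n$ at the vertices of $\Sigma_n$. For each fixed small $r$ and all large $n$, we have $u_n-l_n\ge cr$ on the boundary of $\Omega=\operatorname{int}\Sigma_n^r$, and $|\Omega|\le Cr^{m-k}$.

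The right side of (8) is therefore at least $cr^{k/m}$. By Lemma 5 below, the left side is at most $C(T_nr^\beta)^{1/m}$. So $\Sigma_n$ is a crease once $n$ is large and $T_n\le cr^{k-\beta}$. Since $(T_n)$ is tight and $\beta>k$, letting $n\to\infty$ and then $r\to0$ proves (11). □

**Lemma 5.** *Let $\beta$ satisfy (10), and let $V_n$ be the vertex set of $\Sigma_n$. There is a tight sequence $(T_n)$ such that, on $\mathcal E$, for suitable random $C,r_0>0$ and all large $n$,*
$$Mu_n(\Sigma_n^r\setminus V_n)\le CT_nr^\beta\qquad(0<r\le r_0).$$

*Proof.* Label the sample in random order, so that it is iid. Let $H$ be a set of $k+1$ labels and let $i\notin H$. Let $\mathcal A_{H,i}$ be the affine hull of the points $X_h$, $h\in H$, and the mean $\overline X^{\,i}$ of all observations other than $X_i$. This flat is independent of $X_i$ and has codimension at least $m-k$. Put
$$S_H(r)=\frac1{c_n}\sum_{i\notin H}\|X_i\|\,1\{\operatorname{dist}(X_i,\mathcal A_{H,i})\le r\|X_i\|\},\qquad T_H=\sup_{0<r\le1}r^{-\beta}S_H(r).$$
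For any such flat $\mathcal A$ and any $w>0$, the density bound gives
$$P\bigl(w<\|X\|\le2w,\ \operatorname{dist}(X,\mathcal A)\le r\|X\|\bigr)\le Cr^{m-k}w^{-\alpha}.$$
Truncate the terms of $S_H(r)$ at $s$, take expectations, and sum over dyadic $w$. This yields
$$P\bigl(S_H(r)>s\mid (X_h)_{h\in H}\bigr)\le Cr^{m-k}s^{-\alpha}.$$
Summing over dyadic $r$ and using (10), we get $P(T_H>t\mid (X_h)_{h\in H})\le Ct^{-\alpha}$.

Let $H_n$ be the set of labels of the $X_{(i)}$, $i\in I$, and put $T_n=T_{H_n}$. A union bound over $H$ gives, for every $\delta>0$,
$$P(T_n>t)\le P(\|X_{(\max I)}\|\le\delta c_n)+C\bigl[nP(\|X\|>\delta c_n)\bigr]^{k+1}t^{-\alpha}.$$
Hence $(T_n)$ is tight.

Now suppose that $i\notin H_n$ and that the direction of $Z=X_i-\overline X_n$ lies in $\Sigma_n^r$. Then
$$Z=\sum_{h\in H_n}\theta_h(X_h-\overline X_n)+e,\qquad\theta_h\ge0,\quad\|e\|\le r\|Z\|.$$
With $\theta=\sum\theta_h$, this rearranges to
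$$\Bigl(1-\frac{1-\theta}{n}\Bigr)X_i=\sum_{h\in H_n}\theta_hX_h+(1-\theta)\Bigl(1-\frac1n\Bigr)\overline X^{\,i}+e.$$
The coefficients of the $X_h$ and $\overline X^{\,i}$ add up to that of $X_i$, which is at least $1/2$. Therefore $\operatorname{dist}(X_i,\mathcal A_{H_n,i})\le2r\|Z\|$.

The direction of $-\overline X_n$ tends to that of $Y_0$, which is not represented in $\Sigma$, by linear independence. For small $r$ and large $n$, the angle between $Z$ and $-\overline X_n$ is thus bounded below, so $\|Z\|\le C\|X_i\|$. Since this observation gives an atom of mass at most $\|Z\|/c_n$,
$$Mu_n(\Sigma_n^r\setminus V_n)\le C\,S_{H_n}(2Cr),$$
and the claim follows. □

## 6. Final Remarks

1. Bonetti and Vitale [5] raised the question of which distributions share a limit body. In the setting of Theorem 5, two distributions have the same law of limit shape exactly when they have the same $\alpha$ and $\sigma$. One realization reveals both: the $i$th largest facet has area of order $i^{-1/\alpha}$, and the empirical distribution of the normals of the largest facets tends to $\sigma$.

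2. Lemmas 1–3 are deterministic and apply to any convex body. In particular, Lemma 1 can be used to exclude singular points of the limit body of [5].

3. Several questions are not settled here. Theorem 4 does not cover limits with a fixed facet direction. We have not shown that facets of $K$ with a common point must meet simply. We also do not know the Hausdorff dimension of the set of extreme points of $K$ for $d\ge3$, or for which $\alpha$ the adjacency graph of its facets is connected.
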